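\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Lower Complexity Bounds for Hierarchical and Stable Helmholtz Matrix-Vector Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Helmholtz Matrix-Vector Multiplications}
\institute{}
\maketitle

\begin{abstract}
We prove lower bounds for matrix-vector products with the Helmholtz kernel of wave number $\kappa\ge1$ on $N$ uniformly random points. They apply to two classes of linear algorithms: hierarchical methods with fully populated blocks and arbitrary clusters, ranks and bases, and algorithms of any structure whose componentwise amplification of rounding errors is polylogarithmic. With high probability and up to powers of $\log(2\kappa N)$, these need $\min\{N^2,\sqrt{N\kappa^3}\}$ multiplications in the unit cube and $\min\{N^2,\kappa^2\}$ on a smooth closed surface. For $\kappa$ polynomial in $N$, stable algorithms attain the larger of this bound and $N$ up to a factor $N^{o(1)}$. In this class, almost linear complexity is therefore possible exactly when the points resolve the wave length up to such a factor. The proofs turn the Stein--Tomas estimate into a bound on the size of algorithms.
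\keywords{Helmholtz \and Hierarchical matrix \and Lower bound \and Numerical stability \and Fourier restriction.}
\end{abstract}

\section{Introduction}
We ask how many operations are needed to multiply a vector by the matrix $A\in\mathbb C^{N_T\times N_S}$ given by
\begin{equation}\label{eq:A}
 A[j,k]=\frac{\exp(i\kappa|x_j-y_k|)}{4\pi|x_j-y_k|}.
\end{equation}
Here $\kappa\ge1$, the targets $P_T=\{x_j\}$ and the sources $P_S=\{y_k\}$ lie in $[0,1]^3$, and entries with $x_j=y_k$ are set to zero. Let $N=\max\{N_T,N_S\}\ge2$.

Many fast methods are known for this task, among them fast multipole methods in diagonal form \cite{rokhlin,cheng}, butterfly algorithms \cite{michielssen} and directional methods \cite{brandt,engquistying,messner,boermmelenk}. For volume distributions, Of and Watschinger \cite{of} prove the complexity $\mathcal O(N\log N)$ under the resolution condition $\kappa\le cN^{1/3}$. On surfaces, B\"orm \cite{boerm} obtains $\mathcal O(Nr+\kappa^2r^2\log N)$ for local rank $r$, which is almost linear for $\kappa\le cN^{1/2}$. Such estimates leave open whether the resolution conditions belong to the problem or to the methods. A better choice of clusters and bases, or a different kind of algorithm, might remain fast for larger wave numbers.

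The available lower bounds do not answer this question. Engquist and Zhao \cite{engquistzhao} bound the rank of a single block of the kernel from below, but multi-level methods are designed to avoid large ranks. For the discrete Fourier transform there are bounds of order $N\log N$ if the coefficients are bounded \cite{morgenstern} or the intermediate maps are well conditioned \cite{ailon}, and this order can be beaten without such restrictions \cite{openai}. Polynomial gaps are known in other settings. Nechiporuk \cite{nechiporuk} obtains them for Boolean networks without cancellation, see also \cite{jukna}, and Miller \cite{miller} shows that strong stability requirements force cubic cost in matrix multiplication.

We answer the question for two classes of linear algorithms, which are defined in Sect.~\ref{sec:methods}. A \emph{hierarchical scheme} connects each source to each target through one chain of fully populated matrices. Nothing is assumed about its clusters, ranks, bases or depth. A \emph{$\Lambda$-stable scheme} may have any structure, but it amplifies relative errors in its multiplications by at most $\Lambda$, componentwise. Precomputation is free in both cases, and we only ask for an entrywise relative error of $1/2$. Take $N$ independent, uniformly distributed sources and targets, and let $L=\log(2\kappa N)$. In Sect.~\ref{sec:analysis} we prove that, with probability $1-\mathcal O(1/N)$, every hierarchical scheme needs at least
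\[
 c\min\Big\{\frac{N^2}{L^4},\frac{\sqrt{N\kappa^3}}{L}\Big\}
 \qquad\text{or}\qquad
 c\min\Big\{\frac{N^2}{L^4},\kappa^2\Big\}
\]
multiplications, for points in the cube or on a smooth closed surface, respectively. Every $\Lambda$-stable scheme needs at least $\Lambda^{-4}$ times as many. For such points, for $\kappa$ polynomial in $N$ and for $\Lambda=N^{o(1)}$, this has three consequences.
\begin{itemize}
\item The resolution conditions of \cite{of} and \cite{boerm} are necessary for almost linear complexity in both classes, up to factors $N^{o(1)}$.
\item For $\kappa\ge N$, neither class improves on direct summation by a power of $N$.
\item If $\Lambda\to\infty$, the bounds give the exact complexity exponent of stable schemes for every power $\kappa=N^\gamma$. The matching construction is in Sect.~\ref{sec:sharp}.
\end{itemize}
We also show that hierarchical schemes on surfaces need $c_\eta\kappa^2\log N$ multiplications if $\kappa\le N^{1-\eta}$. Thus the logarithm in the familiar bound $N\log N$ for $\kappa^2\sim N$ cannot be removed within this class.

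We do not prove bounds for unrestricted linear algorithms or for bit complexity. Methods that exploit structure inside large blocks, such as diagonal forms or FFT convolutions, are covered only through their value of $\Lambda$, and the bound is void if $\Lambda$ is a large power of $N$. The results concern typical point sets and not special ones such as regular grids.

\section{Description of the Fast Methods}\label{sec:methods}
In this section we define the algorithms to which the bounds apply. All their coefficients may depend on $\kappa$ and on the points in an arbitrary way.

\subsection{Linear Schemes}
\begin{definition}
A \emph{scheme} is a finite directed acyclic graph with $N_S$ input nodes, which have no incoming edges, and $N_T$ further output nodes, which have no outgoing edges. Each node $g$ has a dimension $r_g\ge1$, equal to $1$ for inputs and outputs. Each edge $e=(h,g)$ carries a matrix $M_e\in\mathbb C^{r_g\times r_h}$. For $v\in\mathbb C^{N_S}$, the $k$-th input holds $v[k]$ and every other node holds
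\[
 z_g=\sum_{e=(h,g)}M_ez_h .
\]
The outputs then hold $Bv$ for some matrix $B$. The scheme \emph{approximates} $A$ if $|B[j,k]-A[j,k]|\le|A[j,k]|/2$ for all $j,k$. Its \emph{size} is $\mathcal S=\sum_{e=(h,g)}r_gr_h$.
\end{definition}
The size is the number of multiplications in one product. A matrix that is stored once and applied several times, as in \cite{of}, is counted each time.

\subsection{Hierarchical and Stable Schemes}
\begin{definition}
A scheme is \emph{hierarchical} if there is at most one path from any input to any output.
\end{definition}
This class contains $\mathcal H$-matrices, $\mathcal H^2$-matrices, directional $\mathcal H^2$-matrices and butterfly factorizations. In the method of \cite{of}, for instance, the inner nodes are the moments and local expansions, indexed by a box and a direction. A pair $(j,k)$ lies in exactly one leaf of the block tree. That leaf determines the coupling or nearfield edge and all transfers on the path from $k$ to $j$.

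\begin{definition}
Let $\Lambda\ge1$. A scheme approximating $A$ is \emph{$\Lambda$-stable} if
\begin{equation}\label{eq:stable}
 \sum_\alpha\Big|\alpha\,\frac{\partial B[j,k]}{\partial\alpha}\Big|\le\Lambda\,|A[j,k]|
 \qquad\text{for all }j,k,
\end{equation}
where $\alpha$ runs over all entries of all $M_e$, regarded as independent variables.
\end{definition}
Suppose that every multiplication is carried out with a relative error of modulus at most $\varepsilon$. Then \eqref{eq:stable} is equivalent to the statement that, for every $v$, the first-order error in the $j$-th output is at most $\Lambda\varepsilon\sum_k|A[j,k]|\,|v[k]|$. Direct summation has $\Lambda=1$, and the radix-2 FFT has $\Lambda=\log_2N$ as a scheme for the Fourier matrix. Since sparse factors can be written with scalar nodes, any sparse factorization is a scheme whose size is its number of nonzero entries.

\begin{remark}\label{rem:reduce}
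Reversing all edges and transposing their matrices gives a scheme for $A^\top$. Deleting inputs and outputs gives a scheme for a submatrix. Scaling the edges into the outputs gives a scheme for a multiple of $A$. These operations do not increase the size, and they preserve both properties defined above. Splitting all nodes into scalar ones preserves the size and $\Lambda$-stability. Finally, $\mathcal S\ge N_T$ if $A$ has no zero row.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}
We first bound the size of schemes by a discrepancy of the matrix in Thm.~\ref{thm:stable} and~\ref{thm:hier}. In Thm.~\ref{thm:sample} we estimate this discrepancy for a sampled kernel by an $L^2\to L^q$ norm. The results for the Helmholtz kernel follow in Thm.~\ref{thm:volume} and~\ref{thm:surface}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Matrices with Small Discrepancy}
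In this subsection $A$ is any matrix with $1\le|A[j,k]|\le2$, and we put $W[j,k]=\overline{A[j,k]}/|A[j,k]|$. The matrix $B$ of a scheme approximating $A$ satisfies
\begin{equation}\label{eq:corr}
 |B[j,k]|\le3,\qquad \re\big(W[j,k]B[j,k]\big)\ge\tfrac12 .
\end{equation}

\begin{definition}
For integers $m,s\ge1$ the \emph{discrepancy} of $W$ is
\[
 \delta(m,s)=\frac1{ms}\max|\rho^\top Wu| .
\]
The maximum is taken over all complex vectors with $\|\rho\|_\infty,\|u\|_\infty\le1$ such that $\rho$ has at most $m$ and $u$ has at most $s$ nonzero entries. A pair of integers $m,s\ge2$ is \emph{mixing} if $\delta(mr,sr)\le1/(64\sqrt r)$ for all integers $r\ge1$.
\end{definition}

Nechiporuk's argument \cite{nechiporuk} follows a path to the first node that depends on many inputs. This fails in the presence of cancellation, because the number of relevant inputs can decrease along a path. We instead truncate the linear form at every node to its largest coefficients, and we treat the nonlinearity of the truncation as a rounding error. The near-additivity of such truncations also underlies the commutator estimates in \cite{jrw}, and a different nonlinear potential for linear algorithms is used in \cite{ailon}.

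\begin{theorem}\label{thm:stable}
If $(m_0,s_0)$ is mixing, then every $\Lambda$-stable scheme approximating $A$ has size $\mathcal S\ge N_TN_S/(4\Lambda^4m_0s_0)$.
\end{theorem}

\begin{proof}
Put $r=\lceil\Lambda^2\rceil\le2\Lambda^2$, $m=m_0r$ and $s=s_0r$. Then $\delta:=\delta(m,s)\le1/(64\Lambda)$, and it suffices to show $\mathcal S\ge N_TN_S/(ms)$. For $s>N_S/2$ this follows from $\mathcal S\ge N_T$, so let $s\le N_S/2$.

Sort the entries of any vector $\rho$ by decreasing modulus and split them into groups of $m$. The maximum of each group after the first is at most the mean of the preceding group. Hence the maxima add up to at most $\|\rho\|_\infty+\|\rho\|_1/m$. Splitting $u$ in the same way gives
\begin{equation}\label{eq:bilinear}
 |\rho^\top Wu|\le\delta\,\big(\|\rho\|_1+m\|\rho\|_\infty\big)\big(\|u\|_1+s\|u\|_\infty\big)
 \qquad\text{for all }\rho,u .
\end{equation}

By Remark~\ref{rem:reduce} we may assume that all nodes are scalar. Let $\alpha_e$ be the weight of the edge $e$, and write $z_g=\ell_g^\top v$. Let $\rho_g[j]$ be the sum, over all paths from $g$ to the $j$-th output, of the products of their weights, where the empty path contributes $1$. For $e=(h,g)$ we have $\partial B/\partial\alpha_e=\rho_g\ell_h^\top$. So \eqref{eq:stable} implies
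\begin{equation}\label{eq:budget}
 \sum_{e=(h,g)}\|\rho_g\|_1\|\alpha_e\ell_h\|_1\le2\Lambda N_TN_S,\qquad
 \max_{e=(h,g)}\|\rho_g\|_\infty\|\alpha_e\ell_h\|_\infty\le2\Lambda ,
\end{equation}
where both the sum and the maximum run over all edges.

Let $H(\ell)$ keep the $s$ entries of $\ell$ of largest modulus, with ties broken by the index, and set the others to zero. Then $H(\alpha\ell)=\alpha H(\ell)$ and $\|\ell-H(\ell)\|_\infty\le\|\ell\|_1/s$. For a node $g$ that is not an input we define the defect
\[
 \Delta_g=H(\ell_g)-\sum_{e=(h,g)}\alpha_eH(\ell_h).
\]
The differences $H(\ell_g)-\ell_g$ vanish at the inputs. They satisfy the recursion of the scheme with the additional terms $\Delta_g$. Therefore
\begin{equation}\label{eq:identity}
 B'-B=\sum_g\rho_g\Delta_g^\top ,
\end{equation}
where $B'$ is obtained by applying $H$ to each row of $B$.

Fix $g$ and put $\sigma_p=\sum_{e=(h,g)}\|\alpha_e\ell_h\|_p$ for $p=1,\infty$, summing over the edges into $g$. Note that $\|\ell_g\|_p\le\sigma_p$. The definition of $\Delta_g$ gives
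\[
 \|\Delta_g\|_1\le2\sigma_1,\qquad \|\Delta_g\|_\infty\le2\sigma_\infty,\qquad \|\Delta_g\|_1\le2s\sigma_\infty .
\]
Since $\ell_g=\sum\alpha_e\ell_h$, we can also write
\[
 \Delta_g=\sum_{e=(h,g)}\alpha_e\big(\ell_h-H(\ell_h)\big)-\big(\ell_g-H(\ell_g)\big),
\]
which yields $s\|\Delta_g\|_\infty\le2\sigma_1$. Together, $\|\Delta_g\|_1+s\|\Delta_g\|_\infty\le4\min\{\sigma_1,s\sigma_\infty\}$, and \eqref{eq:bilinear} gives
\[
 |\rho_g^\top W\Delta_g|\le4\delta\big(\|\rho_g\|_1\sigma_1+ms\|\rho_g\|_\infty\sigma_\infty\big).
\]

In each row, $B-B'$ agrees with $B$ in $N_S-s\ge N_S/2$ positions and vanishes in the others. We multiply \eqref{eq:identity} entrywise by $W$ and sum. By \eqref{eq:corr} and \eqref{eq:budget},
\[
 \frac{N_TN_S}4\le\sum_g|\rho_g^\top W\Delta_g|
 \le8\delta\Lambda\,(N_TN_S+ms\,\mathcal S)\le\frac{N_TN_S+ms\,\mathcal S}8 .
\]
Hence $\mathcal S\ge N_TN_S/(ms)$. \qed
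\end{proof}

For hierarchical schemes no stability is needed. We use Nechiporuk's argument with the compression ratio of a node in place of its number of inputs, and we sum over scales as in the Boolean case \cite{jukna}.

Ranks are controlled by two classical facts, as in \cite{linial}. By John's theorem applied to the column space, a matrix $Z$ of rank at most $r$ with entries of modulus at most $1$ has the form $Z[j,k]=\langle a_j,b_k\rangle$ with $|a_j|\le1$ and $|b_k|\le\sqrt r$. The complex Grothendieck inequality \cite{pisier}, whose constant is less than $2$, then gives
\begin{equation}\label{eq:groth}
 \Big|\sum_{j\in I,\,k\in J}W[j,k]Z[j,k]\Big|\le2\sqrt r\,\delta(\#I,\#J)\,\#I\,\#J
\end{equation}
for every such matrix indexed by $I\times J$.

\begin{theorem}\label{thm:hier}
Let $(m_i,s_i)=(2^{-i}m,2^is)$ be mixing for $i=0,\dots,t-1$. Assume $t=1$ or $s_{t-1}\le N_S$. Then every hierarchical scheme approximating $A$ has size $\mathcal S\ge tN_TN_S/(ms)$.
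\end{theorem}

\begin{proof}
If $t=1$ and $s>N_S$, the claim follows from $\mathcal S\ge N_T$. So let $s_{t-1}\le N_S$. Denote by $J_g$ the set of inputs from which $g$ can be reached, and by $I_g$ the set of outputs reachable from $g$. For $(j,k)\in I_g\times J_g$, the only path from $k$ to $j$ passes through $g$. Hence $B|_{I_g\times J_g}$ has rank at most $r_g$. We claim that
\begin{equation}\label{eq:alternative}
 \#J_g\ge s_ir_g\quad\text{implies}\quad\#I_g<m_ir_g .
\end{equation}
Otherwise choose $I\subset I_g$ and $J\subset J_g$ with exactly $m_ir_g$ and $s_ir_g$ elements. Then \eqref{eq:corr} and \eqref{eq:groth} with $Z=B|_{I\times J}/3$ give $1/2\le6\sqrt{r_g}\,\delta(m_ir_g,s_ir_g)\le6/64$, a contradiction.

We say that $e=(h,g)$ \emph{crosses} level $i$ if $\#J_h<s_ir_h$ and $\#J_g\ge s_ir_g$. As $B$ has no zero entry, every input is joined to every output. The ratio $\#J_g/r_g$ is $1$ at an input and $N_S$ at an output, so each of these $N_TN_S$ paths crosses all $t$ levels. The edge $e=(h,g)$ lies on $\#I_g\,\#J_h$ of the paths.

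Suppose that $e$ crosses $n_e\ge1$ levels, the highest being $i$. Then $\#J_h<2^{1-n_e}s_ir_h$, and $\#I_g<m_ir_g$ by \eqref{eq:alternative}. Summing over such edges and using $n2^{1-n}\le1$, we obtain
\[
 tN_TN_S\le\sum_en_e\,\#I_g\,\#J_h\le ms\sum_en_e2^{1-n_e}r_gr_h\le ms\,\mathcal S ,
\]
which is the assertion. \qed
\end{proof}

\subsection{Discrepancy of Sampled Kernels}
The next lemma passes from a measure to a random sample. Its proof is Maurey's empirical method, in the form known from margin bounds for voting classifiers \cite{schapire}.

\begin{lemma}\label{lem:margin}
Let $x_1,\dots,x_n$ be independent with law $\mu$, and let $L_0\ge\max\{2,\log n\}$. Let $\mathcal F$ be a set of at most $e^{L_0}$ measurable functions of modulus at most $1$. With probability at least $1-e^{-L_0}$, every measurable $F$ within uniform distance $1/n$ of the convex hull of $\mathcal F$ satisfies
\begin{equation}\label{eq:margin}
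 \#\{j:|F(x_j)|>8\lambda\}\le2n\,\mu\{|F|>\lambda\}+52L_0^2\lambda^{-2}\qquad\text{for all }\lambda>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $r\ge1$ let $\mathcal F_r$ be the set of averages of $r$ members of $\mathcal F$, and let $t_r=4\sqrt{L_0/r}$. A binomial variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so it exceeds $2\mathbb EZ+3rL_0$ with probability at most $e^{-3rL_0}$. Moreover $\#\mathcal F_r\le e^{rL_0}$. Hence, outside an event of probability $\sum_re^{-2rL_0}\le e^{-L_0}$,
\begin{equation}\label{eq:union}
 \#\{j:|F'(x_j)|>6t_r\}\le2n\,\mu\{|F'|>6t_r\}+3rL_0
\end{equation}
holds for all $r$ and all $F'\in\mathcal F_r$. We fix such a sample.

Estimate \eqref{eq:margin} is trivial unless $1/n\le\lambda\le1$. In this range take $r=\lceil16L_0/\lambda^2\rceil\le17L_0/\lambda^2$, so that $\lambda/2\le t_r\le\lambda$. Let $F_0$ be a convex combination of $\mathcal F$ within distance $1/n$ of $F$. Let $F'$ be the average of $r$ independent draws from $\mathcal F$ with the weights of $F_0$. Hoeffding's inequality for the real and imaginary parts shows that, at each point, $|F'-F_0|>t_r$ has probability at most $4e^{-rt_r^2/4}=4e^{-4L_0}$. The expectation of
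\[
 \#\{j:|F'-F_0|(x_j)>t_r\}+n\,\mu\{|F'-F_0|>t_r\}
\]
is thus at most $8ne^{-4L_0}<1$. So some $F'\in\mathcal F_r$ satisfies $|F'-F|\le2\lambda$ at all sample points and outside a set of measure $1/n$.

Now $|F(x_j)|>8\lambda$ implies $|F'(x_j)|>6t_r$. Outside the exceptional set, $|F'|>6t_r$ implies $|F|>\lambda$. Therefore \eqref{eq:margin} follows from \eqref{eq:union} and $2+3rL_0\le52L_0^2\lambda^{-2}$. \qed
\end{proof}

We now consider Borel sets $X,Y\subset[0,1]^d$ with probability measures $\mu,\nu$. Let $a\colon X\times Y\to\mathbb C$ have modulus $1$ and Lipschitz constant at most $d\kappa$ in each variable. We assume that, for some $2\le q<\infty$ and $\beta>0$,
\begin{equation}\label{eq:LqL2}
 \Big\|\int_Ya(\cdot,y)h(y)\,d\nu(y)\Big\|_{L^q(\mu)}\le\beta\,\|h\|_{L^2(\nu)}\qquad\text{for all }h\in L^2(\nu).
\end{equation}
Let $x_1,\dots,x_{N_T}$ be independent with law $\mu$, let $y_1,\dots,y_{N_S}$ be independent with law $\nu$, and put $W[j,k]=a(x_j,y_k)$. In the next theorem $N$ may be any number not less than $\max\{N_T,N_S,2\}$, and $L=\log(2\kappa N)$.

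\begin{theorem}\label{thm:sample}
Let \eqref{eq:LqL2} hold. There are constants $C_1,c$ depending only on $d$ and $q$ such that the following is true with probability at least $1-2/N$. A pair of integers $(m,s)$ is mixing whenever
\begin{equation}\label{eq:mixing}
 m,s\ge C_1L^2\qquad\text{and}\qquad m^{2/q}s\ge C_1\beta^2N_T^{2/q}N_S .
\end{equation}
If $1\le|A[j,k]|\le2$ and $\overline{A[j,k]}/|A[j,k]|=W[j,k]$, then every hierarchical scheme approximating $A$ has size at least
\begin{equation}\label{eq:Phi}
 \Phi=c\min\Big\{\frac{N_TN_S}{L^4},\ \frac{N_T^{1-2/q}}{\beta^2L^{2-4/q}}\Big\},
\end{equation}
and every $\Lambda$-stable one has size at least $\Lambda^{-4}\Phi$.
\end{theorem}

\begin{proof}
Partition $Y$ into cells of diameter at most $1/(2d\kappa N)$, and the unit disc into cells of diameter at most $1/(2N)$. Every function $\omega\,a(\cdot,y)$ with $|\omega|\le1$ is then within $1/N$ of one of $(C\kappa N)^{d+2}$ functions of the same form. Lemma~\ref{lem:margin} with $L_0=CL$ therefore applies to the sample $\{x_j\}$ and all averages of such functions. It applies in the same way to $\{y_k\}$ and all averages of functions $\omega\,a(x,\cdot)$. Both conclusions hold with probability at least $1-2/N$, and we assume that they do.

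We start with the sources. For a set $E\subset X$ of measure $\tau>0$ and a measurable function $\omega$ with $|\omega|\le1$, let
\[
 F_E(y)=\frac1\tau\int_E\omega(x)a(x,y)\,d\mu(x).
\]
The dual form of \eqref{eq:LqL2} gives $\|F_E\|_{L^2(\nu)}\le\beta\tau^{-1/q}$. Put $V=\beta\sqrt{N_S}\,\tau^{-1/q}+L$. By \eqref{eq:margin} and Chebyshev's inequality, at most $CV^2\lambda^{-2}$ of the numbers $|F_E(y_k)|$ exceed $\lambda$. The $i$-th largest is thus at most $CV/\sqrt i$, and any $s$ of them add up to at most $CV\sqrt s$.

Let $u$ have at most $s$ nonzero entries and $\|u\|_\infty\le1$. Put
\[
 F=\frac1s\sum_ku[k]\,a(\cdot,y_k),\qquad U=\beta\sqrt{N_S/s}.
\]
If $E=\{|F|>\lambda\}$ has measure $\tau>0$, the choice $\omega=\overline F/|F|$ yields
\[
 \lambda\le\frac1\tau\int_E|F|\,d\mu=\frac1s\sum_ku[k]F_E(y_k)\le C_0\Big(U\tau^{-1/q}+\frac L{\sqrt s}\Big).
\]
Consequently $\mu\{|F|>\lambda\}\le(2C_0U/\lambda)^q$ for all $\lambda\ge2C_0L/\sqrt s$.

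We turn to the targets. For these $\lambda$, estimate \eqref{eq:margin} gives
\[
 \#\{j:|F(x_j)|>8\lambda\}\le2N_T(2C_0U/\lambda)^q+CL^2\lambda^{-2}.
\]
So the $i$-th largest of the numbers $|F(x_j)|=|(Wu)[j]|/s$ is at most
\[
 C\big(L/\sqrt s+U(N_T/i)^{1/q}+L/\sqrt i\big).
\]
Summing over $i\le m$, we conclude that
\[
 \delta(m,s)\le C\Big(\frac L{\sqrt m}+\frac L{\sqrt s}+\beta\Big(\frac{N_T}m\Big)^{1/q}\Big(\frac{N_S}s\Big)^{1/2}\Big)
\]
for all $m$ and $s$. Replacing $(m,s)$ by $(mr,sr)$ divides each term by at least $\sqrt r$. Hence \eqref{eq:mixing} implies mixing if $C_1$ is large enough.

Finally take $m=\lceil C_1L^2\rceil$ and $s=\lceil C_1L^2+C_1\beta^2(N_T/m)^{2/q}N_S\rceil$. Then
\[
 ms\le C\big(L^4+\beta^2N_T^{2/q}N_SL^{2-4/q}\big),
\]
and the bounds on the size follow from Thm.~\ref{thm:stable} and Thm.~\ref{thm:hier} with $t=1$. \qed
\end{proof}

\begin{remark}
For nonuniform Fourier sums, $A[j,k]=\exp(i\kappa\langle x_j,y_k\rangle)$ with uniformly random points in $[0,1]^d$, Plancherel's theorem gives \eqref{eq:LqL2} with $q=2$ and $\beta=(2\pi/\kappa)^{d/2}$. Hence $\Phi\ge c\min\{N_TN_S/L^4,\kappa^d\}$. The dependence of the type-3 nonuniform FFT \cite{lee} on the space-bandwidth product $\kappa^d$ is therefore unavoidable in both classes of schemes, until direct summation takes over.
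\end{remark}

\subsection{The Helmholtz Kernel}
We return to the matrix \eqref{eq:A}, with $N=\max\{N_T,N_S\}$ and $L=\log(2\kappa N)$. We call the points \emph{random in $\Omega$} if each of $P_T$ and $P_S$ consists of independent, uniformly distributed points of $\Omega$, and the two sets are either independent or identical.

Two classical estimates provide \eqref{eq:LqL2}. Let $\chi$ be smooth with compact support and let $\kappa\ge1$. The first is Stein's variable coefficient form of the Stein--Tomas theorem, applied to the distance function; see \cite[Ch.~IX]{stein} and \cite[Sect.~2.2--2.3]{sogge}. If $\chi$ vanishes near the diagonal of $\mathbb R^3\times\mathbb R^3$, then
\begin{equation}\label{eq:stein}
 \Big\|\int e^{\pm i\kappa|\cdot-y|}\chi(\cdot,y)h(y)\,dy\Big\|_{L^4(\mathbb R^3)}\le C\kappa^{-3/4}\|h\|_{L^2(\mathbb R^3)} .
\end{equation}
The second is due to H\"ormander \cite{hormander}. If $\varphi$ is a smooth real function on $\mathbb R^2\times\mathbb R^2$ whose mixed Hessian is invertible on $\supp\chi$, then
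\begin{equation}\label{eq:hormander}
 \Big\|\int e^{i\kappa\varphi(\cdot,y)}\chi(\cdot,y)h(y)\,dy\Big\|_{L^2(\mathbb R^2)}\le C\kappa^{-1}\|h\|_{L^2(\mathbb R^2)} .
\end{equation}

\begin{theorem}\label{thm:volume}
Let the points be random in $[0,1]^3$. There are absolute constants $c,C$ such that, with probability at least $1-C/N$, every hierarchical scheme approximating $A$ has size at least
\[
 \Phi_{\mathrm{vol}}=c\min\Big\{\frac{N_TN_S}{L^4},\frac{\sqrt{N\kappa^3}}L\Big\},
\]
and for every $\Lambda\ge1$ every $\Lambda$-stable one has size at least $\Lambda^{-4}\Phi_{\mathrm{vol}}$.
\end{theorem}

\begin{proof}
By transposition we may assume $N=N_T$. If $N_S\le L^4$, the claim follows from $\mathcal S\ge N_T$. Otherwise let $X=[0,1/4]^3$ and $Y=[3/4,1]^3$. By Chernoff's inequality, $X$ contains $N_T'\ge cN_T$ targets and $Y$ contains $N_S'\ge cN_S$ sources, except with probability $2e^{-cL^4}\le C/N$. Conditionally on their indices, these points are independent and uniformly distributed in $X$ and $Y$.

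On $X\times Y$ the distance $|x-y|$ varies by a factor of at most $2$. A multiple of the corresponding submatrix of $A$ thus has entries of modulus between $1$ and $2$, and its matrix $W$ is generated by $a(x,y)=e^{-i\kappa|x-y|}$. By \eqref{eq:stein}, assumption \eqref{eq:LqL2} holds with $q=4$ and $\beta=C\kappa^{-3/4}$. We restrict the scheme to this submatrix by Remark~\ref{rem:reduce} and apply Thm.~\ref{thm:sample}. \qed
\end{proof}

From now on $\Gamma\subset[0,1]^3$ is a fixed compact $C^\infty$ surface without boundary.

\begin{theorem}\label{thm:surface}
Let the points be random in $\Gamma$. Then the conclusion of Thm.~\ref{thm:volume} holds with constants depending on $\Gamma$ and with $\Phi_{\mathrm{vol}}$ replaced by
\[
 \Phi_\Gamma=c\min\Big\{\frac{N_TN_S}{L^4},\kappa^2\Big\}.
\]
If $N_T=N_S=N$ and $\kappa\le N^{1-\eta}$ for a fixed $\eta>0$, then with the same probability every hierarchical scheme approximating $A$ has size at least $c_\eta\kappa^2\log N$, where $c_\eta>0$ depends only on $\eta$ and $\Gamma$.
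\end{theorem}

\begin{proof}
Choose $x_*,y_*\in\Gamma$ at maximal distance. The segment between them is normal to $\Gamma$ at both ends. Near these points we write $\Gamma$ as two graphs over a plane orthogonal to the segment. In these coordinates the mixed Hessian of $|x-y|$ at $(x_*,y_*)$ is $-|x_*-y_*|^{-1}$ times the identity. Let $X$ and $Y$ be small disjoint neighborhoods of $x_*$ and $y_*$ in $\Gamma$. Then $|x-y|$ varies by a factor of at most $2$ on $X\times Y$, and \eqref{eq:hormander} gives \eqref{eq:LqL2} with $q=2$ and $\beta=C/\kappa$. The first claim now follows as in the previous proof.

For the second claim we may assume that $N$ is large, by decreasing $c_\eta$. Let $D$ be the smallest power of two with $D\ge C_1\beta^2N_T'N_S'$. It is comparable to $N^2/\kappa^2\ge N^{2\eta}$. By \eqref{eq:mixing}, the pair $(D/s,s)$ is mixing for every power of two $s$ with
\[
 C_1L^2\le s\le\min\{N_S',\,D/(C_1L^2)\}.
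\]
Since $L\le3\log N$, there are $t\ge c_\eta\log N$ consecutive such powers. Thm.~\ref{thm:hier} gives $\mathcal S\ge tN_T'N_S'/D\ge c\,t\kappa^2$. \qed
\end{proof}

\section{Sharpness for Stable Schemes}\label{sec:sharp}
In this section we show that the lower bounds are attained within the stable class. We use nested directional interpolation \cite{brandt,messner,boermmelenk}, but on tubes that are $w$ wave lengths wide and $w^2$ long. This parabolic scaling is standard for Fourier integral operators \cite{sss,cdy}. A tube contains about one random point if $w^4=\kappa^3/N$, and there are $Nw^2=\sqrt{N\kappa^3}$ incidences between points and tubes at that scale. The construction serves only to certify the exponents. It is not optimized, and it is not hierarchical, because the tubes overlap.

\begin{theorem}\label{thm:upper}
Let $\eta>0$ and let $P_T,P_S\subset[0,1]^3$ be arbitrary. Let $n$ be an upper bound for $N$, for $\kappa$ and for the reciprocals of all nonzero distances $|x_j-y_k|$. Then there is a $C$-stable scheme with $|B[j,k]-A[j,k]|\le|A[j,k]|/n$ and
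\[
 \mathcal S\le Cn^\eta\min\big\{N_TN_S,\ N+\sqrt{N\kappa^3}\big\}.
\]
For points on $\Gamma$ the term $\sqrt{N\kappa^3}$ can be replaced by $\kappa^2$. The constant $C$ depends only on $\eta$ and, in the latter case, on $\Gamma$.
\end{theorem}

\begin{proof}
Direct summation has size at most $N_TN_S$. For the other bounds we scale the points by $\kappa$, so that the kernel is a multiple of $G(x-y)$ with $G(z)=e^{i|z|}/|z|$. Put $p=\lceil7/\eta\rceil$. Let $b$ be the smallest power of two with $b\ge b_0n^{\eta/7}$, where $b_0$ is a large constant depending on $\eta$. Then $b^p\ge b_0n$. The constants $C$ below do not depend on $b_0$, except in the final size estimate.

\emph{Splitting of the kernel.}
Let $\psi\ge0$ be smooth, supported in $[1/2,2]$, and such that $\sum_{R\in2^{\mathbb Z}}\psi(t/R)=1$ for $t>0$. Only the $\mathcal O(\log n)$ values $R\in[1/(2n),4\kappa]$ are needed. Fix one of them, and let $w_*$ be the power of two with $w_*^2\le\max\{R,1\}<4w_*^2$.

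For a power of two $w\ge1$, let $\mathcal D_w$ consist of the $6w^2$ squares obtained by uniform subdivision of the faces of $[-1,1]^3$. Let $c_\theta$ be the normalized midpoint of $\theta\in\mathcal D_w$. These directions are $c/w$-separated, and every direction pointing into $\theta$ is within $\sqrt2/w$ of $c_\theta$. Take a smooth $\chi\ge0$ that equals $1$ on $[0,2]$ and vanishes beyond $3$. For $\phi\in\mathcal D_{w_*}$ and unit vectors $\omega$ define
\[
 \chi_\phi(\omega)=\frac{\chi(w_*|\omega-c_\phi|)}{\sum_{\phi'}\chi(w_*|\omega-c_{\phi'}|)},\qquad
 G_\phi(z)=\chi_\phi(z/|z|)\,\psi(|z|/R)\,G(z).
\]
The sum of the $G_\phi$ over all $R$ and $\phi$ equals $G$ at all nonzero differences $x_j-y_k$, and it vanishes at $0$.

\emph{Smoothness on tubes.}
For $\theta\in\mathcal D_w$ with $w\le w_*$, choose a rotation $O_\theta$ that maps the third unit vector to $c_\theta$, and put
\[
 T_\theta=\min\{R,1\}\,O_\theta\diag(w,w,w^2),\qquad Q_\theta=T_\theta[-1,1]^3 .
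\]
If $\theta'\in\mathcal D_{w'}$ is contained in $\theta$ and $w'\le w_*$, then $|c_{\theta'}-c_\theta|\le\sqrt2/w$ and $1-\langle c_{\theta'},c_\theta\rangle\le1/w^2$. It follows that
\begin{equation}\label{eq:nested}
 \|T_{\theta'}^{-1}T_\theta\|\le C,\qquad |T_\theta^\top(c_{\theta'}-c_\theta)|\le C .
\end{equation}
We claim that $\supp G_\phi\subset CQ_\phi$ and that, for $\phi\subset\theta$,
\begin{equation}\label{eq:smooth}
 \big|\partial_\zeta^\alpha\big(e^{-i\langle c_\theta,T_\theta\zeta\rangle}G_\phi(T_\theta\zeta)\big)\big|\le C/R\qquad\text{for }|\alpha|\le p .
\end{equation}
By \eqref{eq:nested} it suffices to consider $\theta=\phi$. If $w_*<8$, then $R\le C$ and $T_\phi$ is comparable to $R$ times a rotation, so the claim is clear. Otherwise write $z=T_\phi\zeta$ with $\zeta=(\zeta',\zeta_3)$. On $\supp G_\phi$ we have $|\zeta|\le C$ and $\zeta_3\ge c$. With $h=(\zeta_3^2+|\zeta'|^2/w_*^2)^{1/2}$,
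\[
 |z|=w_*^2h,\qquad |z|-\langle c_\phi,z\rangle=\frac{|\zeta'|^2}{h+\zeta_3},
\]
\[
 w_*O_\phi^\top\Big(\frac z{|z|}-c_\phi\Big)=\Big(\frac{\zeta'}h,\ \frac{-|\zeta'|^2}{w_*h(h+\zeta_3)}\Big).
\]
The function $h$ and the last two expressions have bounded derivatives in $\zeta$, uniformly in $w_*$, and $h\ge c$. This proves \eqref{eq:smooth}.

\emph{Nested interpolation.}
On each cell of the grid $b^{-1}T_\theta\mathbb Z^3$ we use tensor Lagrange interpolation with $p^3$ adjacent grid points $\xi$. Let $\mathcal L_{\theta,\xi}$ be the resulting basis functions, and set
\[
 \mathcal I_\theta(x,\xi)=e^{i\langle c_\theta,x-\xi\rangle}\mathcal L_{\theta,\xi}(x),\qquad
 \mathcal I_\theta u(x)=\sum_\xi\mathcal I_\theta(x,\xi)u(\xi).
\]
Then $\sum_\xi|\mathcal I_\theta(x,\xi)|\le C$, and only points $\xi\in x+(p/b)Q_\theta$ contribute. For $\phi\subset\theta$, Taylor's theorem and \eqref{eq:smooth} give $\|u-\mathcal I_\theta u\|_\infty\le Cb^{-p}/R$, both for $u=G_\phi(\cdot-y)$ and for $u=\overline{G_\phi(x-\cdot)}$.

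Choose powers of two $w_0<\dots<w_l=w_*$ with $w_{i+1}\le bw_i$ and $0\le l\le p$, where $w_0\ge1$ is specified below. Let $\theta_i\in\mathcal D_{w_i}$ contain $\phi$, and put $\Pi_\phi=\mathcal I_{\theta_0}\cdots\mathcal I_{\theta_l}$. The identity
\[
 u-\Pi_\phi u=\sum_{i=0}^l\mathcal I_{\theta_0}\cdots\mathcal I_{\theta_{i-1}}(u-\mathcal I_{\theta_i}u),
\]
used in both variables, shows that
\begin{equation}\label{eq:approx}
 \sum_{\xi,\xi'}\Pi_\phi(x,\xi)\,G_\phi(\xi-\xi')\,\overline{\Pi_\phi(y,\xi')}
\end{equation}
differs from $G_\phi(x-y)$ by at most $Cb^{-p}/R$.

Let $B[j,k]$ be the sum of \eqref{eq:approx} at $(x_j,y_k)$ over all $R$ and $\phi$, times the constant factor of the kernel. It is computed by a scalar scheme that has, for each $R$, one source node and one target node for every square $\theta\in\mathcal D_{w_i}$ and every point of its grid. Edges with weights $\overline{\mathcal I_\theta}$ lead from the inputs through the source nodes of the levels $0,\dots,l$, passing from each square to its subsquares. Coupling edges carry the weights $G_\phi(\xi-\xi')$. Edges with weights $\mathcal I_\theta$ lead back through the target nodes of the levels $l,\dots,0$ to the outputs. We keep only the nodes and edges that lie on a path of nonzero weight from an input to an output.

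\emph{Accuracy and stability.}
By \eqref{eq:nested}, a path from $y$ to $x$ through $(R,\phi)$ exists only if $x-y\in\supp G_\phi+(C/b)Q_\phi$. The tube $Q_\phi$ has length at most $2R$ and width at most $2R/w_*$. For large $b_0$ this forces $R/4\le|x-y|\le4R$, and the direction of $x-y$ is within $C/w_*$ of $c_\phi$. So at most $C$ pairs $(R,\phi)$ contribute to a given entry, and none does if $x=y$. The relative error is therefore at most $Cb^{-p}\le1/n$.

For the same reason, the moduli of the weights of all paths from $k$ to $j$ add up to at most $C|A[j,k]|$. Each path has at most $2p+3$ edges. Hence \eqref{eq:stable} holds with $\Lambda\le C$.

\emph{Size.}
Let $\mathcal N_\theta\le2N$ be the least number of translates of $Q_\theta$ that cover $P=P_T\cup P_S$. For large $b_0$, all retained grid points of $\theta$ lie in $P+Q_\theta$, so there are at most $Cb^3\mathcal N_\theta$ of them. Each has at most $Cb^2$ edges to the next finer squares, or at most $Cb^3$ coupling edges. Each input and output has at most $Cw_0^2$ edges. The scale $R$ thus contributes at most
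\begin{equation}\label{eq:count}
 Cb^6\Big(Nw_0^2+\sum_{i=0}^l\sum_{\theta\in\mathcal D_{w_i}}\mathcal N_\theta\Big)
\end{equation}
edges. If $w_0=w_*$, the bracket is at most $13Nw_0^2$. If $w_0<w_*$, then $R\ge4$, and $Q_\theta$ has the side lengths $2w_i$, $2w_i$ and $2w_i^2\le8\kappa$.

In the cube, let $\bar w\ge1$ be the smallest power of two with $\bar w^4\ge\kappa^3/N$, and take $w_0=\min\{\bar w,w_*\}$. Then $Nw_0^2\le N+4\sqrt{N\kappa^3}$. If $w_0<w_*$, then $\mathcal N_\theta\le C\kappa^3/w_i^4$, and each inner sum in \eqref{eq:count} is at most $C\kappa^3/\bar w^2\le C\sqrt{N\kappa^3}$.

On $\Gamma$ take $w_0=1$. If $w_0<w_*$, then $Q_\theta$ contains a ball of radius $w_i$. Hence $\mathcal N_\theta\le C\kappa^2/w_i^2$, and each inner sum is at most $C\kappa^2$.

Summation over $R$ completes the proof, since $b^6\log n\le Cn^\eta$. \qed
\end{proof}

We close by combining the lower and upper bounds.

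\begin{theorem}
Let $N_T=N_S=N$ and $\kappa=N^\gamma$ with fixed $\gamma\ge0$. Let $\Lambda=\Lambda(N)$ tend to infinity with $\Lambda=N^{o(1)}$, and let the points be random in $[0,1]^3$ or in $\Gamma$. For every $\eta>0$, with probability tending to $1$, the least size of a $\Lambda$-stable scheme approximating $A$ lies between $N^{\vartheta-\eta}$ and $N^{\vartheta+\eta}$, where
\[
 \vartheta=
 \begin{cases}
  \min\{2,\max\{1,(1+3\gamma)/2\}\}&\text{in the cube},\\
  \min\{2,\max\{1,2\gamma\}\}&\text{on }\Gamma .
 \end{cases}
\]
The lower bound also holds for all hierarchical schemes.
\end{theorem}

\begin{proof}
The lower bound follows from Thm.~\ref{thm:volume}, Thm.~\ref{thm:surface} and $\mathcal S\ge N$. With probability $1-\mathcal O(N^{-2})$, all nonzero distances are at least $N^{-2}$. Thm.~\ref{thm:upper} then applies with $n=N^{\max\{2,\gamma\}}$ and an arbitrarily small exponent, and its stability constant is less than $\Lambda$ for large $N$. \qed
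\end{proof}

\end{document}
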